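\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Metastability of RandomWalkSAT on satisfiable random $K$-SAT for every $K\ge 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A rigorous lower bound on the resolution time of RandomWalkSAT on random
$K$-SAT is presented. For every $K\ge4$ and every ratio
$\alpha\ge\alpha_0(K)$ of clauses per variable, the search started from a
random configuration leaves, with high probability, a positive fraction of the
clauses violated during a number of flips exponential in the number of
variables. The ratios are explicit and lie below the satisfiability threshold:
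$\alpha_0=9.8,\,18,\,36,\,72$ for $K=4,5,6,7$, and $\alpha_0=4.5\times2^K/K$
for $K\ge8$. The previously published bound reaches the satisfiable phase only
when $K$ is about $3\times10^4$ or larger. Metastability is traced to a static
property of the formula: in all configurations of low energy, single flips
generate avalanches that grow on average. The case $K=3$ is not covered.
\end{abstract}

\maketitle

\section{Introduction}

Local search is one of the main practical tools for solving constraint
satisfaction problems, and it is hard to prove that it fails on random inputs.
Following the search step by step, and exposing the input along the way, works
for a linear number of steps. Over exponential times every constraint is met
again and again, and no fresh disorder is left. The methods developed for
reversible dynamics do not apply either. A search that acts only on violated
constraints has the solutions as absorbing states, and no Gibbs measure
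describes what it does before reaching them.

The simplest procedure of this kind is RandomWalkSAT~\cite{papa,scho}.
Semerjian and Monasson~\cite{sm}, and independently Barthel, Hartmann and
Weigt~\cite{bhw}, gave an approximate theory of its behaviour on random $K$-SAT.
Above a dynamical threshold $\alpha_d$, which for $K\ge3$ lies strictly inside
the satisfiable phase, the number of violated clauses settles on a plateau whose
life time is exponential in the size of the instance. Semerjian and Monasson
observed that $\alpha_d$ seems unrelated to the clustering of solutions. They
asked whether some other static property of the energy landscape accounts for
it. In the published literature, the exponential phase has been established only
for very long clauses, and at ratios beyond the onset of clustering~\cite{chh}.

In this paper we prove that the metastable plateau exists within the satisfiable
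phase for every $K\ge4$, and we identify a static property that forces it. The
problem, the known results and our theorem are stated in Section~\ref{sec_def}.
In Section~\ref{sec_static} we attach to each configuration a linear operator
that describes how a flip propagates. We show that this operator is expanding
for \emph{every} configuration of low energy, however atypical. In
Section~\ref{sec_dyn} this instability is turned into a barrier for the search.
Perspectives are given in Section~\ref{sec_conclu}. The numerical inequalities
are collected in two appendices and can be checked with a pocket calculator.

\section{Definitions, known results and main theorem}
\label{sec_def}

\subsection{The random $K$-Satisfiability problem}

A random formula on $N$ Boolean variables consists of $M=\lfloor\alpha N\rfloor$
independent clauses. Each clause is the OR of $K$ literals, with distinct
uniformly chosen variables and independent fair signs. The parameters $K$ and
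$\alpha$ are fixed, and all constants may depend on them. A property of the
formula holds \emph{with high probability} (w.h.p.) if its probability tends to
one as $N\to\infty$. We write $M_0(\sigma)$ for the number of clauses violated
by a configuration $\sigma$, also called its energy.

Formulas are satisfiable w.h.p.\ below a threshold $\alpha_c(K)$ and
unsatisfiable above it. Achlioptas and Vorobyev~\cite{av} recently proved, for
all $K\ge3$, that $\alpha_c(K)$ is the value predicted by survey
propagation~\cite{mmz}, which is close to $2^K\ln2-(1+\ln2)/2$. The earlier
second moment bounds of Achlioptas and Peres~\cite{ap} give $\alpha_c(5)\ge18.79$,
$\alpha_c(7)\ge84.82$ and $\alpha_c(K)\ge2^K\ln2-O(K)$. According to the cavity
method, typical solutions split into clusters at a smaller ratio $\alpha_s(K)$,
of order $2^K\ln K/K$ for large $K$~\cite{kmrsz}. None of these results enters
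our proofs. They serve only to place the theorem in the phase diagram.

\subsection{The RandomWalkSAT algorithm}

The algorithm starts from a uniformly random configuration. As long as some
clause is violated, it selects a violated clause uniformly and flips one of its
$K$ variables, also selected uniformly.

The resolution time is at most quadratic on average for satisfiable 2-SAT
formulas~\cite{papa}. It is linear w.h.p.\ on random 3-SAT for
$\alpha<1.63$~\cite{abs}, and on random $K$-SAT for $\alpha\le2^K/(25K)$ when $K$
is large~\cite{cf}. The Markovian approximation of Refs.~\cite{sm,bhw} predicts
$\alpha_d\simeq(2^K-1)/K$, while simulations give $\alpha_d\simeq2.7$ for
$K=3$~\cite{parkes,sm}.

Exponential lower bounds are known for specially built formulas (see for
instance Ref.~\cite{ghj}) and for planted formulas of large density~\cite{abs}.
For the uniform ensemble, the closest work is that of Coja-Oghlan, Haqshenas and
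Hetterich~\cite{chh}. They prove an exponential lower bound for
$\alpha\ge195\times2^K\ln^2K/K$. This range meets the satisfiable phase only when
$K$ is about $3\times10^4$ or larger.

\subsection{Statement of the result}

Define
\begin{equation}
\alpha_0(4)=9.8\ ,\qquad
\alpha_0(K)=\frac{9\times2^{K-1}}{\max(K,8)}\quad\text{for } K\ge5\ .
\end{equation}

\begin{theorem}\label{thm}
Let $K\ge4$ and $\alpha\ge\alpha_0(K)$. There are $c,\delta>0$ such that w.h.p.\
the formula has the following property. With probability at least $1-e^{-cN}$
over the initial configuration and the choices of RandomWalkSAT, every
configuration visited during the first $e^{cN}$ flips violates at least
$\delta N$ clauses.
\end{theorem}

By a union bound, the resolution time remains exponential if the search is
restarted from fresh random configurations, as in Sch\"oning's
algorithm~\cite{scho}.

Table~\ref{tab_ratios} compares $\alpha_0$ with the static thresholds. In the
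interval $\alpha_0\le\alpha<\alpha_c$ solutions exist, but the search needs
exponential time to find one. For $K=5$, $K=6$ and all large $K$, this interval
begins before the predicted onset of clustering. For large $K$ the theorem
removes the factor $\ln^2K$ from the bound of Ref.~\cite{chh}, and matches the
linear phase of Ref.~\cite{cf} up to a constant factor.

\begin{table}[h]
\begin{tabular}{l c c c c}
\hline
$K$ & 4 & 5 & 6 & 7\\
\hline
$\alpha_0$ (Theorem~\ref{thm}) & 9.8 & 18 & 36 & 72\\
$\alpha_s$ (cavity estimate~\cite{kmrsz}) & 9.38 & 19.16 & 36.53 & \\
$\alpha_c$ \cite{mmz,av} & 9.931 & 21.117 & 43.37 & 87.79\\
\hline
\end{tabular}
\caption{Onset of the proven exponential phase, clustering ratio and
satisfiability threshold.}
\label{tab_ratios}
\end{table}

The picture behind the proof is as follows. Before it stops, the search must go
through a long stage during which few clauses are violated. One additional flip,
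made at the beginning of this stage, would launch an avalanche whose mean size
grows exponentially with time. But such a flip has a positive probability of
occurring at a positive fraction of the variables. The avalanches are therefore
really there, and the quiet stage cannot last.

As in Ref.~\cite{chh}, we first establish properties of the formula that hold
for all configurations at once, and then use only the randomness of the search.
The principle that an absorbing set repels the dynamics when small perturbations
grow near it comes from persistence theory in population dynamics~\cite{schr}.

If $\alpha>2^K\ln2$, a first moment bound shows that w.h.p.\ every configuration
violates $\delta N$ clauses, and there is nothing to prove. We set
$\rho=\alpha2^{-K}$ and assume from now on that $K\ge4$, $\alpha\ge\alpha_0(K)$
and $\rho\le\ln2$.

\section{Static results: instability of low energy configurations}
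\label{sec_static}

\subsection{Critical clauses and the avalanche operator}

Fix a configuration $\sigma$. A clause is \emph{critical} for the variable $x$
if the literal of $x$ is its only true literal~\cite{ppz}. Let $d_x$ be the
number of such clauses. Their other variables, counted with multiplicity, are the
\emph{children} of $x$. For a function $p$ on the variables, define
\begin{equation}\label{defQ}
Q_\sigma p\,(x)=\frac1{K+d_x-1}\sum_{y\text{ child of }x}p(y)\ .
\end{equation}
The row sums of $Q_\sigma$ are at most $K-1$.

The denominator has a simple origin. A flip of $x$ violates its $d_x$ critical
clauses. The move that flips a given child then competes with the $K-1$ other
moves of the same clause, and with the $d_x-1$ moves by which the other critical
clauses can restore $x$.

We write $\bar p=N^{-1}\sum_xp(x)$. A \emph{directed path} is a sequence of
variables, each of which is a child of the preceding one. The main static result
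provides an almost expanding mode for $Q_\sigma$. The mode can be made to avoid
any small set $X$ and to be connected to any large set $U$.

\begin{proposition}\label{prop_mode}
There are $\eps_0\in(0,0.01)$ and an integer $\ell$ such that, for every
$s_0>0$, the following holds w.h.p. For every $\sigma$ with
$M_0(\sigma)\le\eps_0N$, and all sets of variables $X,U$ with $|X|\le\eps_0N$
and $|U|\ge0.3N$, there is a function $p$ with values in $[0,1]$, vanishing on
$X$, such that:
\begin{enumerate}
\item[(a)] $p\le s_0+(1-\eps_0)\,Q_\sigma p$;
\item[(b)] $p\ge\eps_0$ on at least $N/2$ variables;
\item[(c)] from every $x$ with $p(x)>0$, a directed path of length at most
$\ell$ leads to $U$, and avoids $X$ except possibly at its last variable.
\end{enumerate}
\end{proposition}

The function $p$ will be found by continuation. We start from a strong source
term and lower it to $s_0$. An annealed estimate prevents $\bar p$ from crossing
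the value $1/2$ on the way.

\subsection{Two annealed estimates}

First moments are computed in the \emph{Poisson ensemble of ratio $z$}. There
the number of clauses is Poisson with mean $zN$, and each clause consists of $K$
independent uniform literals. A clause is critical if exactly one of its
positions is true. Conditioning on having $M$ clauses, all without repeated
variables, gives back the original ensemble. Probabilities in the original
ensemble are therefore larger by a factor of at most $e^{NI(z)+o(N)}$, where
\begin{equation}\label{defI}
I(z)=z-\alpha-\alpha\ln(z/\alpha)\ ,\qquad I(\alpha)=0\ .
\end{equation}
For fixed $\sigma$ in the Poisson ensemble, $M_0(\sigma)$ is Poisson with mean
$z2^{-K}N$, each $d_x$ is Poisson with mean $\lambda=Kz2^{-K}$, and the children
are uniform variables. All of these are independent.

Let ${\cal G}_m=\{0,1/m,\dots,1\}$, and let $\lfloor\cdot\rfloor_m$ denote
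rounding down to ${\cal G}_m$. For $s\in{\cal G}_m\setminus\{0\}$ put
\begin{equation}
h_s(0)=0\ ,\qquad h_s(u)=\lfloor\min(1,s+u)\rfloor_m\quad\text{for } u>0\ .
\end{equation}
Since $s\ge1/m$, we have $h_s(u)\ge\min(1,u)$.

\begin{lemma}\label{lem_annealed}
There is $\eps_0\in(0,0.01)$ such that, for every $m$, the following holds
w.h.p.\ for all $\sigma$ with $M_0(\sigma)\le\eps_0N$.
\begin{enumerate}
\item[(i)] If $0.3N\le|V|\le0.52N$, then more than $2\eps_0N$ variables outside
$V$ have a child in $V$.
\item[(ii)] Let $s\in{\cal G}_m\setminus\{0\}$ and $|X'|\le2\eps_0N$. If a
function $p$ with values in ${\cal G}_m$ vanishes on $X'$ and satisfies
$p=h_s\big((1-\eps_0)Q_\sigma p\big)$ outside $X'$, then
$|\bar p-1/2|>\eps_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the exponents below we omit terms that tend to zero with $\eps_0$, uniformly
in $m$.

(i) Take $z=\alpha$, and fix $\sigma$ and $V$ with $|V|=vN$. Each variable
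independently has no child in $V$ with probability
$\exp\{-K\rho[1-(1-v)^{K-1}]\}$. The expected number of pairs $(\sigma,V)$
contradicting (i) thus has exponential rate at most
\begin{equation}
2\ln2-\rho-K\rho\,\big[(1-v)-(1-v)^K\big]\ .
\end{equation}
The bracket is concave in $v$ and exceeds $0.42$ at both ends of the range.
Our assumptions give $\rho(1+0.42K)>1.6>2\ln2$, so the rate is negative.

(ii) Let $z>0$ and $\beta>0$. Fix $\sigma$, $s$, $X'$, and the empirical
distribution $\nu$ of the values of $p$, with mean within $\eps_0$ of $1/2$.
There are only polynomially many $\nu$, so these choices have rate $\ln2$.

For a given $p$ with distribution $\nu$, the outputs
$O_x=h_s((1-\eps_0)Q_\sigma p(x))$ are independent and identically distributed.
They are independent of $M_0(\sigma)$, and their law depends on $p$ only through
$\nu$. Let $(O'_x)$ be a single family with this law. Distinct functions $p$
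vanishing on $X'$ differ outside $X'$. Hence
\begin{equation}\label{nocost}
\sum_p\Prob\big(O_x=p(x)\ \ \forall x\notin X'\big)
=\sum_p\Prob\big(O'_x=p(x)\ \ \forall x\notin X'\big)
\le\Prob\Big(\sum_xO'_x\le(\tfrac12+3\eps_0)N\Big)\ .
\end{equation}
The sum over $p$ costs no entropy. By the exponential Markov inequality, the
last probability has rate at most $\beta/2+\ln\E e^{-\beta O'_x}$.

Now use $h_s(u)\ge\min(1,u)$ and the convexity of $u\mapsto e^{-\beta\min(1,u)}$.
We obtain an upper bound by replacing the value of each child with a Bernoulli
variable of the same mean. Given $d_x=d$, and up to omitted terms, the
expectation is therefore at most
\begin{equation}\label{defphi}
\phi_d=2^{-(K-1)d}\sum_{j=0}^{(K-1)d}\binom{(K-1)d}{j}
\exp\Big[-\beta\min\Big(1,\frac j{K+d-1}\Big)\Big]\ .
\end{equation}
Altogether, the probability that (ii) fails has rate at most
\begin{equation}\label{defPsi}
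\Psi=\ln2-z2^{-K}+I(z)+\frac\beta2+\ln Z\ ,\qquad
Z=\sum_{d\ge0}e^{-\lambda}\frac{\lambda^d}{d!}\,\phi_d\ .
\end{equation}
Appendix~\ref{app_psi} gives values of $z$ and $\beta$ for which $\Psi<0$. It
remains to take $\eps_0$ small.
\end{proof}

Counting the fixed points of a local recursion in this way is close in spirit to
the first moment method for covers~\cite{ms}.

\subsection{Construction of the unstable mode}

\begin{proof}[Proof of Proposition~\ref{prop_mode}]
Take $\eps_0$ from Lemma~\ref{lem_annealed}, and set $\ell=\lceil1/\eps_0\rceil$
and $\mu=1-\eps_0$. Let $U_j$ be the set of variables having a path to $U$ as in
(c), of length at most $j$. For some $j\le\ell$ we have
$|U_{j+1}\setminus U_j|\le\eps_0N$. Put $X'=X\cup(U_{j+1}\setminus U_j)$.

Call a set $V$ \emph{closed} if no variable outside $V\cup X'$ has a child in
$V$. By Lemma~\ref{lem_annealed}(i), no closed set has size between $0.3N$ and
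$0.52N$. The set $U_j$ is closed and contains $U$. Starting from it, delete one
at a time the variables that belong to $X$ or have no child in the current set.
Each deletion leaves the set closed. We end with a closed set $V\subset U_j$ of
size greater than $0.52N$. It is disjoint from $X'$, and each of its variables
has a child in $V$.

We may assume that $1/s_0$ is an integer. Choose a multiple $m$ of it such that
$(K+1)/(ms_0)\le\eps_0$. For $s\in{\cal G}_m$ with $s\ge s_0$, the map
\begin{equation}
F_s(p)=\one_V\,\big\lfloor\min(1,s+\mu Q_\sigma p)\big\rfloor_m
\end{equation}
is monotone on the finite lattice of ${\cal G}_m$-valued functions. Let $p_s$ be
its largest fixed point. It dominates every $q$ with $q\le F_s(q)$.

The function $p_s$ is positive exactly on $V$. For $x\notin X'$, we thus have
$Q_\sigma p_s(x)>0$ if and only if $x\in V$. So Lemma~\ref{lem_annealed}(ii)
applies to $p_s$, and $|\bar p_s-1/2|>\eps_0$.

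To compare successive values of $s$, let $\gamma=1-K/(ms)$ and
$q=\lfloor\gamma p_s\rfloor_m$. Since the row sums of $Q_\sigma$ are at most
$K-1$,
\begin{equation}
s-\frac1m+\mu Q_\sigma q\ \ge\ s-\frac Km+\gamma\mu Q_\sigma p_s
\ =\ \gamma\,(s+\mu Q_\sigma p_s)\ \ge\ \gamma p_s\ .
\end{equation}
Hence $q\le F_{s-1/m}(q)$, and $p_{s-1/m}\ge q\ge p_s-\eps_0$.

At $s=1$ we have $p_1=\one_V$, whose mean exceeds $0.52$. As $s$ is lowered, the
mean drops by at most $\eps_0$ at each stage and never enters
$[\frac12-\eps_0,\frac12+\eps_0]$. Therefore $p=p_{s_0}$ has
$\bar p>\frac12+\eps_0$, which implies (b). Properties (a) and (c) hold by
construction.
\end{proof}

\subsection{Partial assignments}

The search could also become confined to a part of the formula and stay active
there, while the rest is at a standstill. A second static property will exclude
this.

Consider a partial assignment that gives values to the variables outside a set
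$A$. A clause is \emph{internal} if all its variables lie in $A$. It is
\emph{spoiled} if it is not internal and none of its literals is made true.
Partial assignments without spoiled clauses are known as autarkies~\cite{mosp}.
A variable of $A$ is \emph{pure} unless it occurs with both signs in internal
clauses.

\begin{lemma}\label{lem_autarky}
For every $\eps>0$ there is $\eta>0$ such that w.h.p.\ every partial assignment
with $|A|\le3N/4$ and at most $\eta N$ spoiled clauses satisfies:
\begin{enumerate}
\item[(i)] $|A|\le N/6$;
\item[(ii)] if $|A|\ge\eps N$, then at least $\eta N$ variables of $A$ are pure.
\end{enumerate}
\end{lemma}

The proof is a first moment calculation, given in Appendix~\ref{app_aut}.

\section{Analysis of the dynamics}
\label{sec_dyn}

From now on the formula is fixed, and $\Prob$ and $\E$ refer to the search. Each
statement holds w.h.p.\ over the formula, simultaneously for all initial
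configurations. Only finitely many values of the parameters are used in the end.

\subsection{Continuous time and locality}

We use the standard graphical construction of interacting particle
systems~\cite{ligg}. Each pair $(b,x)$, made of a clause and one of its
variables, carries an independent Poisson clock of rate one. When this clock
rings, $x$ is flipped if $b$ is violated, and we say that $b$ \emph{fires}.
Otherwise nothing happens. The successive configurations of the resulting process
$\sigma_t$ are those of RandomWalkSAT. A variable is \emph{touched} during a
time interval if it belongs to a clause that is violated at some time in that
interval. A variable that is not touched does not flip.

Two variables are neighbours if they share a clause. The ball $B_r(x)$ consists
of the variables within distance $r$ of $x$, and of the clauses formed only of
these variables. We call it a tree if its factor graph is one. Removing a
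variable from a tree leaves one \emph{branch} for each clause containing it.

An \emph{influence path} is a sequence of rings of clocks
$(b_1,x_1),\dots,(b_j,x_j)$ at increasing times in $[0,T]$, with
$x_i\in b_{i+1}$. Given $r_0<r$, let $G_x$ be the event that no influence path
starts from a clause outside $B_r(x)$ and ends at a variable of $B_{r_0}(x)$.
This event has three elementary properties.
\begin{itemize}
\item On $G_x$, the variables of $B_{r_0}(x)$ evolve up to time $T$ exactly as in
the process run on the sub-formula $B_r(x)$. Indeed, tracing a disagreement
backwards in time produces an influence path.
\item $G_x$ depends only on the clocks of $B_{r+1}(x)$, since a path may be
started at its last clause outside $B_r(x)$.
\item $G_x$ does not depend on the clocks of the clauses of $B_{r_0}(x)$, since
a path may be stopped at its first variable in $B_{r_0}(x)$.
\end{itemize}

\begin{lemma}\label{lem_local}
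Let $\eps>0$, $r_0$ and $T$ be given. There are $\Delta$, $\eta>0$, $r$ and
$c>0$ such that w.h.p.:
\begin{enumerate}
\item[(L1)] for all but $\eps N$ variables $x$, the ball $B_{r_0}(x)$ is a tree
with at most $\Delta$ variables;
\item[(L2)] every set of at most $\eta N$ variables meets at most $\eps N$
clauses, and has at most $\eps N$ variables within distance $r_0$;
\item[(L3)] $\sum_x(1-\Prob(G_x))\le\eps N$;
\item[(L4)] if each $f_x\in[0,1]$ is determined by the evolution of the variables
of $B_{r_0}(x)$ during $[0,T]$, then $|\sum_x(f_x-\E f_x)|\le\eps N$ with
probability at least $1-e^{-cN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The empirical distribution of the balls of any fixed radius converges in
probability to that of a Poisson Galton--Watson hypertree, and their sizes have
bounded second moments. This gives (L1) and (L2).

A shortest path violating $G_x$ uses distinct clauses and has at least
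$j=r-r_0$ rings. A given sequence of $j$ distinct clocks rings in order before
time $T$ with probability at most $T^j/j!$. On the limiting tree, the expected
number of such sequences ending in $B_{r_0}(x)$ is at most $C^{j+r_0}$. Since
$\Prob(G_x)$ is a bounded function of $B_{r+1}(x)$, (L3) follows for large $r$.

For (L4), apply (L3) with $\eps/10$, and let $f'_x$ be the value of $f_x$ for the
process run on $B_r(x)$. Then $|f_x-f'_x|\le1-\one_{G_x}$. By (L1), all but
$\eps N/10$ variables can be split into a bounded number of classes, within which
mutual distances exceed $2r+2$. In each class the pairs $(f'_x,\one_{G_x})$ are
independent. Hoeffding's inequality in each class gives the result.
\end{proof}

By Markov's inequality, (L2) also shows that a random set of variables of small
expected density meets, on average, a small fraction of the clauses.

\subsection{Reachable variables and confinement}

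A \emph{legal sequence} from $\sigma$ is a list of moves
$(b_1,x_1),\dots,(b_j,x_j)$. Move $i$ flips $x_i\in b_i$, and $b_i$ must be
violated when its turn comes. Let $R_L(\sigma)$ be the set of variables flipped
by some legal sequence of length at most $L$. Its size will serve as our order
parameter. It vanishes on solutions.

In a shortest legal sequence that flips $x$, only the last move flips $x$. Every
other move flips a variable of a later clause, as it could otherwise be omitted.
If the length is at most $L$, the sequence thus lies in $B_L(x)$. If this ball
is a tree, the sequence lies in a single branch at $x$, that of its last clause.
In particular, whether $x\in R_L(\sigma)$ depends only on the values of $\sigma$
in $B_L(x)$.

\begin{lemma}\label{lem_confine}
For every $\eps>0$ and every sufficiently large $T$, there is $L$ such that
w.h.p.\ the following holds. Start from any $\sigma$ with
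$|R_L(\sigma)|\le3N/4$. Then during $[0,T]$ the expected number of touched
variables is at most $0.17N$, and the expected number of flips is at most
$\eps TN$.
\end{lemma}

\begin{proof}
By (L2), choose $\eps'$ such that any $\eps'N$ variables meet at most
$\eps N/(2K)$ clauses. Let $\eta_0$ be given by Lemma~\ref{lem_autarky} for
$\eps'$. Put $C=(K+1)^{1/\eta_0}$ and take $T\ge4C/\eps$. The constant
$\eta\le\eta_0$ below is small in terms of $T$, and $\eta'$ is small in terms
of $\eta$.

\emph{An approximate autarky.} Let $L_0=1$, $L_{j+1}=KL_j+1$ and
$L=L_{\lceil1/\eta'\rceil+1}$. For some $j\le\lceil1/\eta'\rceil$, the set
$R_{L_{j+1}}(\sigma)\setminus R_{L_j}(\sigma)$ has at most $\eta'N$ elements.
Put $A=R_{L_j}(\sigma)$, and assign the other variables according to $\sigma$.

Let $b$ be a spoiled clause containing a variable whose ball of radius $L$ is a
tree. The literals of $b$ that are true under $\sigma$ all have their variables
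in $A$. For each of these variables, take a shortest legal sequence that flips
it. This sequence does not use $b$, which remains satisfied until its last move.
It therefore lies in a branch pointing away from $b$. These branches are
disjoint, so the sequences can be performed one after the other. At the end $b$
is violated, and hence all its variables are in $R_{L_{j+1}}(\sigma)$.

Since $b$ is not internal, it meets $R_{L_{j+1}}(\sigma)\setminus A$. By (L1) and
(L2) there are thus at most $\eta N$ spoiled clauses. Lemma~\ref{lem_autarky}(i)
gives $|A|\le N/6$.

\emph{Confinement.} Call a clause \emph{stray} if it is not internal and is
violated at some time in $[0,T]$. A stray clause is either spoiled, or contains a
variable outside $A$ that was flipped earlier, necessarily by a stray clause. In
the second case an influence path leads to it from a spoiled clause. By (L3) and
(L2), the expected number of stray clauses is at most $N/(1000\,KT)$ if $\eta$ is
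small. A touched variable lies in $A$ or in a stray clause, which proves the
first bound. Moreover, the expected number $f_0$ of flips made by non-internal
clauses is at most $N$.

\emph{Relaxation inside $A$.} We use pure literals, in the manner of Alekhnovich
and Ben-Sasson~\cite{abs}. Put $A_0=A$. As long as $|A_{i-1}|\ge\eps'N$, give
each pure variable of $A_{i-1}$ a value satisfying its internal occurrences, and
let $A_i$ be the set of remaining variables. This spoils no new clause. By
Lemma~\ref{lem_autarky}(ii), there are at most $1/\eta_0$ rounds.

Let ${\cal C}_i$ be the set of clauses that cease to be internal in round $i$,
and let $f_i$ be the expected number of flips they make during $[0,T]$. Each
$b\in{\cal C}_i$ contains a variable $x_b$ that is pure in $A_{i-1}$. The clocks
$(b,x_b)$ make $f_i/K$ flips on average. The flips of a variable alternate in
direction, and only a clause that is not internal to $A_{i-1}$ can undo a flip
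made by $(b,x_b)$. Therefore
\begin{equation}
f_i/K\le N+f_0+\dots+f_{i-1}\ ,
\end{equation}
and $\sum_{i\ge0}f_i\le C(N+f_0)\le\eps TN/2$. At most $\eps N/(2K)$ clauses are
still internal after the last round. They make at most $\eps TN/2$ flips on
average.
\end{proof}

\subsection{Virtual avalanches}
\label{sub_virtual}

We now consider one run of the search, called the \emph{background}, and follow
the consequences that an additional flip would have in it. Three constants are
fixed first:
\begin{itemize}
\item $D$, such that at most $\eps_0N/2$ variables belong to more than $D$
clauses;
\item $\eps_1$, such that any $\eps_1N$ variables meet at most $\eps_0N$ clauses
and have at most $\eps_0N/2$ variables within distance one;
\item $w\ge1$, such that
$\int_{1/w}^we^{-\gamma u}\,du\ge(1-\eps_0/2)/\gamma$ for $K\le\gamma\le K+D$.
\end{itemize}

Time is divided into periods $I_k=[k\tau,(k+1)\tau]$. Let $Y_k$ be the set of
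variables that are touched during $I_k$ or belong to more than $D$ clauses. Let
$X_k$ consist of $Y_k$ and of the neighbours of the touched variables. If
$x\notin X_k$, neither $x$ nor its neighbours flip during $I_k$, so the critical
clauses of $x$ do not change. We define two kinds of events within $I_k$.
\begin{itemize}
\item A \emph{step} from $(x,t)$ to $(y,t')$ requires $x\notin X_k$,
$1/w\le t'-t\le w$, and a critical clause $b$ of $x$ containing $y\neq x$. The
clock $(b,y)$ rings at time $t'$. During $(t,t')$, all clocks of $b$ are silent,
and so are the clocks $(b',x)$ of the other critical clauses $b'$ of $x$.
\item A \emph{rest} of $x$ from time $t$ requires $x\notin Y_k$. All clocks of
all clauses containing $x$ are silent during $(t,(k+1)\tau]$.
\end{itemize}
A \emph{passage} from $x$ to $y$ through $I_k$ is a succession of steps, possibly
empty, that starts from $(x,k\tau)$ and ends at $y$, followed by a rest of $y$.

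Condition on all the rings that cause a flip in the background. The other rings
then form Poisson processes of rate one, on the times at which their clause is
satisfied. Indeed, replacing the rings at these times by those of an independent
family of clocks changes neither the run nor the law of the clocks. Steps and
rests involve only such rings. A step along a given clause to a given child has
intensity $e^{-(K+d_x-1)(t'-t)}dt'$, and events in disjoint time intervals are
independent.

Let $P_k(x,y)$ be the conditional expected number of passages from $x$ to $y$.
The passage without steps alone gives
\begin{equation}\label{restbound}
P_k(x,x)\ge e^{-KD\tau}\qquad\text{for } x\notin Y_k\ .
\end{equation}

\begin{lemma}\label{lem_growth}
There is $\tau\ge1$ such that w.h.p.\ the following holds. Suppose that at most
$\eps_1N$ variables are touched during $I_k$. Then for every set $U$ with
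$|U|\ge0.31N$, we have $P_k\one_U\ge4K$ on at least $N/2$ variables.
\end{lemma}

\begin{proof}
We have $M_0(\sigma_{k\tau})\le\eps_0N$ and $|X_k|\le\eps_0N$. Apply
Proposition~\ref{prop_mode} to $\sigma_{k\tau}$, $X_k$ and $U\setminus X_k$, with
$s_0$ to be chosen after $\tau$. This gives a function $p$.

Let $\tilde Q$ be the matrix of step intensities, integrated over durations in
$[1/w,w]$. On rows outside $X_k$ it lies between
$(1-\eps_0/2)Q_{\sigma_{k\tau}}$ and $Q_{\sigma_{k\tau}}$. Since $p$ vanishes on
$X_k$, property (a) gives
\begin{equation}\label{expand}
\tilde Qp\ge\kappa\,(p-s_0)\ ,\qquad\kappa=\frac{1-\eps_0/2}{1-\eps_0}>1\ .
\end{equation}

Put $t_*=(k+1)\tau-(\ell+1)w$. Consider the successions of steps from $(x,t)$,
stopped at their first arrival after $t_*$. Let $W(x,t)$ be the expected sum of
the values of $p$ at their endpoints, with $W(x,t)=p(x)$ for $t>t_*$. Every step
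lasts between $1/w$ and $w$. Using (\ref{expand}), an induction on the maximal
number of remaining steps, which is at most $w\tau$, gives
\begin{equation}
W(x,t)\ge\kappa^{(t_*-t)/w}\,p(x)-C_\tau s_0\ ,
\end{equation}
where $C_\tau$ does not depend on $s_0$.

From each endpoint where $p>0$, follow the path given by (c) to
$U\setminus X_k$, and then rest. There is enough time to do so before the end of
the period. The expected number of such continuations is at least
$c_1=(2K+2D)^{-\ell}e^{-KD(\ell+1)w}$, which does not depend on $\tau$. Since
$p\le1$,
\begin{equation}
P_k\one_U\ge c_1\big(\kappa^{\tau/w-\ell-1}\,p-C_\tau s_0\big)\ .
\end{equation}
Choose $\tau$ with $c_1\eps_0\kappa^{\tau/w-\ell-1}\ge8K$, and then $s_0$ with
$c_1C_\tau s_0\le4K$. Property (b) completes the proof.
\end{proof}

The value of $\tau$ is now fixed. A \emph{thread} from $x$ over $n$ periods is a
rest of $x$ throughout $I_0$, followed by consecutive passages through
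$I_1,\dots,I_{n-1}$, the first of which starts from $x$. Let $\Theta_x$ be the
number of such threads. A thread has at most $nw\tau$ steps, and each step is
determined by the choice of one among at most $KD$ clocks. Hence
$\Theta_x\le C_n$ for some constant $C_n$.

\subsection{From virtual to real avalanches}

A thread from a reachable variable can be turned into a chain of real flips, at a
cost that does not depend on its length. This limits the number of threads.

\begin{lemma}\label{lem_real}
For every $L$ there is $C_L$ such that, for every $n$, the following holds w.h.p.
For every initial configuration $\sigma$ there is a set
$\Gamma\subset R_L(\sigma)$, with $|R_L(\sigma)\setminus\Gamma|\le0.005N$, such
that
\begin{equation}
\sum_{x\in\Gamma}\E\,\Theta_x\le C_L\,K^nN\ .
\end{equation}
\end{lemma}

\begin{proof}
Take $T=n\tau$ and $r_0=\lceil nw\tau\rceil+L+2$. By (L3), choose $r$ with
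$\sum_x(1-\Prob(G_x))\le N/C_n$. Let $\Gamma$ be the set of $x\in R_L(\sigma)$
such that $B_r(x)$ is a tree and $B_{L+1}(x)$ has at most $\Delta$ variables. By
(L1), $\Gamma$ has the required size for some $\Delta$ that depends on $L$ but
not on $n$. The complements of the events $G_x$ contribute at most $N$ to the sum.
It remains to bound $\sum_{x\in\Gamma}\E\,\Theta_x\one_{G_x}$.

\emph{Histories.} In any run, define a \emph{history} backwards in time as
follows. Start from the last flip, in $[0,T]$, of some variable. Suppose that the
current flip is made by a clause $b$ in a period $I_k$ with $k\ge1$. If a
variable of $b$ has flipped earlier in $I_k$, move to the latest such flip.
Otherwise choose one of the $K$ variables of $b$, and move to its last earlier
flip, if there is one. The history is complete when it reaches a flip in $I_0$.

There is at most one choice per period. So if $H_x$ is the number of complete
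histories ending at a flip of $x$, then in every run
\begin{equation}\label{histories}
\sum_xH_x\le K^nN\ .
\end{equation}

\emph{Modified clocks.} For $x\in\Gamma$, fix a shortest legal sequence that
flips $x$, and let $b_0$ be its last clause. During $I_0$, erase the rings of all
clauses of $B_{L+1}(x)$ lying in the branch of $b_0$. In their place, insert the
moves of the legal sequence at ordered uniform times. The modified clocks have the
law of the original ones conditioned on an event of probability at least
$c_L=e^{-K\Delta\tau}/L!$. The event $G_x$ is unchanged.

Let $H'_x$ be the value of $H_x$ in the modified run. Then
$\E H'_x\le\E H_x/c_L$. We claim that
\begin{equation}\label{inject}
\Theta_x\one_{G_x}\le H'_x\ .
\end{equation}
Together with (\ref{histories}), this proves the lemma with $C_L=1+1/c_L$.

\emph{Proof of (\ref{inject}).} On $G_x$ we may replace both runs by the runs on
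the tree $B_r(x)$. Consider a thread from $x_0=x$, whose steps use the clauses
$b_1,\dots,b_j$ and arrive at $(x_1,t_1),\dots,(x_j,t_j)$. Let $t_0\in I_0$ be
the time of the last inserted ring, and put $t_{j+1}=T$.

In the background, $x_i$ is not touched during $[t_i,t_{i+1}]$, and $x_0$ is not
touched during $[0,t_0]$ either. The literal of $x_i$ is then false in $b_i$ and,
for $i<j$, true in $b_{i+1}$. Thus $b_{i+1}\ne b_i$, and the thread moves away
from $x$ in the tree.

We show by induction that in the modified run $b_i$ flips $x_i$ at time $t_i$,
and that at this time the two runs agree on all branches at $x_i$ other than that
of $b_i$. For $i=0$, the clauses of $x$ other than $b_0$ are silent during
$I_0$, because the thread begins with a rest. The legal sequence is therefore
carried out, and the other branches are not affected.

Assume the statement for some $i<j$. As long as $x_i$ does not flip again, $b_i$
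is satisfied and cannot fire. Between $t_i$ and the start of the next step there
are only rests. During these no clause of $x_i$ rings, so the agreement persists.

During the step, consider a clause $b\ne b_i$ containing $x_i$. It does not fire
in the background. Until it fires in the modified run, its branch is the same in
both runs, and its other variables do not flip. If $b$ is not critical for $x_i$
in the background, one of its other literals is true, so it never fires. If $b$
is critical, the clock $(b,x_i)$ is silent. Hence $x_i$ does not flip during the
step. The clause $b_{i+1}$ is then violated and silent until $t_{i+1}$, when it
flips $x_{i+1}$. Up to that time its branch is the same in both runs. This
completes the induction. After $t_j$ there are only rests, so $x_j$ does not flip
again before $T$.

We have also shown that $x_i$ does not flip during $(t_i,t_{i+1})$, and that no
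variable of $b_{i+1}$ flips during the step before time $t_{i+1}$. This step
begins at $t_i$ if $t_i$ and $t_{i+1}$ lie in the same period. Otherwise it begins
at the start of the period of $t_{i+1}$. It follows that the flips
$(x_j,t_j),\dots,(x_0,t_0)$ form a complete history of the modified run. Distinct
threads give distinct histories, which proves (\ref{inject}).
\end{proof}

\subsection{The barrier}

Lemmas~\ref{lem_growth} and~\ref{lem_real} give incompatible growth rates for the
number of threads if the search stays confined for too long. The order parameter
is therefore pushed back.

\begin{proposition}\label{prop_return}
There are $L$, $T$ and $c>0$ such that w.h.p.\ the following holds. For every
initial configuration $\sigma$ with $0.7N\le|R_L(\sigma)|\le0.71N$, there is a
time $t\le T$ such that $|R_L(\sigma_t)|>0.71N$ with probability at least
$1-e^{-cN}$.
\end{proposition}

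\begin{proof}
Call a period \emph{calm} if the expected number of flips in it is at most
$\eps_2N$. A clause violated at some time in a period either contains a variable
flipped in that period, or is violated throughout. In a calm period, the expected
number of clauses of the second kind is at most $\eps_2N/(K\tau)$. By (L2), we
can fix $\eps_2$ so small that the expected number of variables touched in a calm
period is at most $\eps_1N/2$.

Choose $\theta\in(0,1)$ with $(4Ke^{KD\tau})^\theta\le2$. Apply
Lemma~\ref{lem_confine} with $\eps=\theta\eps_2/(2\tau)$ and time span $J\tau$,
for a large integer $J$. This fixes $L$. Finally let $n$ be a large multiple of
$J$, and put $T=n\tau$.

If $\E|R_L(\sigma_{k\tau})|>0.72N$ for some $k\le n$, the conclusion follows from
(L4). Suppose that there is no such $k$. By (L4), $|R_L(\sigma_{k\tau})|\le3N/4$
with probability $1-o(1)$ for each $k\le n$. By the Markov property and
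Lemma~\ref{lem_confine}, the $J$ periods starting at time $k\tau$ contain on
average at most $\theta\eps_2JN$ flips and $0.171N$ touched variables. In
particular, at most $\theta J$ of these periods are not calm.

Among $I_0,\dots,I_{n-1}$, call \emph{idle} the period $I_0$ and the periods that
are not calm. There are at most $\theta n+1$ idle periods, and at most $J$
consecutive ones. By (L4), with probability at least $1/2$ the background has
both of the following properties:
\begin{itemize}
\item at most $\eps_1N$ variables are touched in each calm period;
\item at most $0.18N$ variables are touched in each stretch of consecutive idle
periods.
\end{itemize}

Condition on such a background. The expected number of threads is a product of
transfer matrices, one for each period, applied to the constant function $1$. We
bound this product from below, going backwards in time. At each stage we keep a
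set $U$ of at least $0.31N$ variables on which the bound holds. Initially $U$ is
the set of all variables.

A period that is not idle multiplies the bound by $4K$, and replaces $U$ by a set
of at least $N/2$ variables (Lemma~\ref{lem_growth}). In an idle period we use
rests only. By (\ref{restbound}) this multiplies the bound by $e^{-KD\tau}$, and
removes $Y_k$ from $U$. A whole idle stretch removes at most
$(0.18+\eps_0/2)N$ variables from a set of at least $N/2$. More than $0.31N$
variables remain, as required.

At time zero we obtain at least $0.31N$ variables $x$ for which the conditional
expectation of $\Theta_x$ is at least
\begin{equation}
(4K)^n\,\big(4Ke^{KD\tau}\big)^{-\theta n-1}\ \ge\ c_2\,(2K)^n\ ,\qquad
c_2=\frac{e^{-KD\tau}}{4K}\ .
\end{equation}
The set $\Gamma$ of Lemma~\ref{lem_real} has at least $0.695N$ elements, so it
contains at least $0.005N$ of these variables. Hence
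\begin{equation}
0.0025\,c_2\,(2K)^nN\ \le\ \sum_{x\in\Gamma}\E\,\Theta_x\ \le\ C_LK^nN\ .
\end{equation}
Neither $c_2$ nor $C_L$ depends on $n$. For large $n$ this is a contradiction.
\end{proof}

\subsection{Life time of the metastable plateau}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $L$ and $T$ from Proposition~\ref{prop_return}. The constant $c>0$ may
decrease from line to line.

\emph{The initial configuration.} The set $R_L(\sigma_0)$ contains all variables
of violated clauses. For fixed $\sigma_0$ and a random formula, their mean number
is $(1-e^{-K\rho}+o(1))N>0.9N$. Changing one clause changes this number by at
most $K$. By the bounded differences inequality, followed by Markov's inequality,
w.h.p.\ all but a fraction $e^{-cN}$ of the initial configurations have
$|R_L|>0.71N$.

\emph{The energy.} Suppose that $|R_L(\sigma)|\ge0.7N$. Every variable of
$R_L(\sigma)$ is within distance $L$ of a variable of a violated clause. By (L2),
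at least $\eta N$ variables lie in violated clauses, for some $\eta>0$. By (L1),
for half of these variables $x$ the ball $B_2(x)$ is a tree with at most $\Delta$
variables. With probability at least $e^{-K\Delta T}$ all its clocks are silent
during $[0,T]$, and a clause of $x$ then stays violated. By (L4) there is
$\delta>0$ such that, starting from $\sigma$, we have $M_0(\sigma_t)\ge\delta N$
throughout $[0,T]$ with probability at least $1-e^{-cN}$. In particular
$M_0(\sigma)\ge\delta N$.

\emph{The excursions.} Call \emph{band} the set of configurations with
$0.7N\le|R_L|\le0.71N$. By (L2), a single flip changes $|R_L|$ by less than
$0.01N$, so the search cannot jump over the band. Call a visit to the band
\emph{good} if the search gets above the band within time $T$, and has
$M_0\ge\delta N$ until then. By the strong Markov property,
Proposition~\ref{prop_return} and the preceding paragraph, each visit is good with
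probability at least $1-2e^{-cN}$. All visits among the first $e^{cN/2}$ flips
are therefore good, except with probability $O(e^{-cN/2})$.

Assume this, and assume that the search starts above the band. Consider a
configuration visited during these flips. If it has $|R_L|\ge0.7N$, then
$M_0\ge\delta N$. Otherwise, look at the last earlier configuration with
$|R_L|\ge0.7N$. It lies in the band, and the search has not been above the band
since. As this visit is good, we again have $M_0\ge\delta N$.
\end{proof}

\section{Conclusion and perspectives}
\label{sec_conclu}

We have shown that, for every $K\ge4$, RandomWalkSAT has a metastable plateau of
positive height and exponential life time on an interval of ratios inside the
satisfiable phase. In this range the proof answers the question of Semerjian and
Monasson about a static origin of the exponential phase. A sufficient cause is
the instability of all low energy configurations under the operator (\ref{defQ}),
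together with the absence of small sub-formulas in which activity could persist
alone. Distances between solutions play no role in the argument. The operator
depends on the flip rule, as one expects of a threshold that changes from one
algorithm to another.

The ratios $\alpha_0(K)$ are not expected to be sharp, and the proof gives no
useful value for the rate $c$. More importantly, it does not reach $K=3$. The
operator (\ref{defQ}) keeps only the first flip made by each violated clause. For
$K=3$ its row sums $2d_x/(d_x+2)$ exceed one only when $d_x\ge3$, and this is too
weak for our annealed estimate. A proof for 3-SAT along these lines would have to
count the flips that follow when a variable is restored and a clause is violated
again. It would probably also require a count of low energy configurations finer
than the annealed one.

Finally, other local rules that act only on violated clauses have avalanche
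operators of their own. It would be useful to know at which ratio the last stable
solutions disappear for the greedy rules used in practice.

\appendix

\section{Evaluation of the annealed exponent}
\label{app_psi}

We check that the exponent $\Psi$ of (\ref{defPsi}) can be made negative.

The coefficient $\phi_d$ is the expectation of a convex nonincreasing function of
$g\bar\xi$. Here $g=(K-1)d/(K+d-1)$, and $\bar\xi$ is the average of $(K-1)d$
independent fair bits. The factor $g$ increases with $d$ and with $K$. By
Jensen's inequality, averaging more bits lowers the expectation of a convex
function. So $\phi_d$ is nonincreasing in $d$ and in $K$, and $Z$ is
nonincreasing in $\lambda$.

We have $\phi_0=1$. Table~\ref{tab_phi} lists values of the finite sum
(\ref{defphi}), rounded upwards. The last entry of each row also bounds $\phi_d$
for all larger $d$.

\begin{table}[h]
\begin{tabular}{c c c c c c c c}
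\hline
$K$ & $\beta$ & $\phi_1$ & $\phi_2$ & $\phi_3$ & $\phi_4$ & $\phi_5$ & $\phi_6$\\
\hline
4 & 1.2 & 0.6595 & 0.5092 & 0.4312 & 0.3865 & 0.3593 & 0.3418\\
5 & 2 & 0.4865 & 0.2959 & 0.2123 & 0.1733 & 0.1544 & \\
5 & 4 & 0.2758 & 0.1079 & 0.0546 & 0.0343 & 0.0258 & \\
\hline
\end{tabular}
\caption{Upper bounds on the coefficients (\ref{defphi}).}
\label{tab_phi}
\end{table}

\begin{itemize}
\item For $K=4$, take $z=11$ and $\beta=1.2$. Then $\lambda=2.75$, and the first
row gives $Z\le0.5083$. The function $I(11)$ is convex in $\alpha$, and is at most
$0.0680$ at both ends of $[9.8,16\ln2]$. Hence
\[
\Psi\le0.6932-0.6875+0.0680+0.6-0.6766<-0.002\ .
\]
\item For $5\le K\le7$, take $z=\alpha$ and $\beta=2$. Then $\rho\ge9/16$ and
$\lambda\ge45/16$. The second row gives $Z\le0.3108$, so
\[
\Psi\le0.6932-0.5625+1-1.168<-0.03\ .
\]
\item For $K\ge8$, take $z=\alpha$ and $\beta=4$. Then $\lambda\ge4.5$. The third
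row gives $Z\le0.0649$, so
\[
\Psi\le0.6932+2-2.734<-0.04\ .
\]
\end{itemize}

\section{First moment of partial assignments}
\label{app_aut}

We prove Lemma~\ref{lem_autarky} in the Poisson ensemble of ratio $\alpha$. Write
$|A|=aN$ and ${\cal S}(a)=-a\ln a-(1-a)\ln(1-a)$. We omit from the exponents
terms that tend to zero with $\eta$, uniformly for
$\min(\eps,1/6)\le a\le3/4$. It suffices to find a negative exponent throughout
this compact range.

The number of spoiled clauses is Poisson with mean $N\rho[(1+a)^K-(2a)^K]$. The
expected number of partial assignments with at most $\eta N$ spoiled clauses thus
has rate ${\cal S}(a)+u(a)$, where
\begin{equation}
u(a)=(1-a)\ln2-\rho\,\big[(1+a)^K-(2a)^K\big]\ .
\end{equation}
We shall use the two inequalities
\begin{equation}\label{twoineq}
{\cal S}(a)+(1-a)\ln2\le\ln3<1.1\ ,\qquad
(1+a)^K-(2a)^K\ge(1+a)^{K-4}\big[(1+a)^4-16a^4\big]\ .
\end{equation}

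\emph{Part (i).} On $[1/6,3/4]$, the last bracket in (\ref{twoineq}) first
increases and then decreases, and it exceeds $1.84$ at both ends. Our assumptions
give $\rho\,(7/6)^{K-4}\ge0.61$ for all $K\ge4$. Hence
${\cal S}+u<1.1-1.12<0$ on this interval.

\emph{Part (ii).} Let $\eps\le a\le1/6$. If fewer than $\eta N$ variables are
pure, then some set of $j\ge2(a-\eta)N$ literals of $A$ is covered by the
internal clauses. The choice of this set contributes only omitted terms.

Given that there are $i$ internal clauses, their $Ki$ literals are independent
and uniform among $2aN$. For any $\zeta>0$, the probability of covering the set
is at most
\begin{equation}
\binom{Ki}{j}\frac{j!}{(2aN)^j}\le
\Big(1+\frac\zeta a\Big)^{Ki}\Big(\frac a\zeta\Big)^j\frac{j!}{(2aN)^j}\ .
\end{equation}
The number $i$ is Poisson with mean $\alpha a^KN$. After averaging over $i$, this
probability has rate at most $2a\ln(a/(e\zeta))+\alpha(a+\zeta)^K$.

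Take $\zeta=0.4\,a^{1/4}$ and add the entropy ${\cal S}(a)\le a(1-\ln a)$ of the
choice of $A$. Using $\rho\le\ln2$, the total is at most $a\,g_K(a)$, where
\begin{equation}
g_K(a)=0.833+\tfrac12\ln a+11.1\,\big(0.4+a^{3/4}\big)^4\,
\big(2a+0.8\,a^{1/4}\big)^{K-4}\ .
\end{equation}
On $(0,1/6]$ this function increases with $a$ and decreases with $K$.

Internal and spoiled clauses are independent. We may therefore use any of the
three exponents $a\,g_K$, $a\,g_K+u$ and ${\cal S}+u$.
\begin{itemize}
\item Let $K\ge8$. For $a\le0.1$ we have $g_K(a)\le g_8(0.1)<-0.09$. For
$0.1\le a\le1/6$, the bounds $\rho\ge4.5/K$ and $1.1^K\ge eK\ln1.1$ give
$\rho[(1+a)^K-(2a)^K]>1.16$. Hence ${\cal S}+u<0$.
\item Let $4\le K\le7$. For $a\le0.045$ we have $g_K(a)\le g_4(0.045)<-0.03$. For
$0.045\le a\le1/6$ we have $\rho(1+a)^{K-4}\ge0.587$ and
$(1+a)^4-16a^4\ge1+4a$. By (\ref{twoineq}), $u(a)\le0.107-3.04\,a$. Moreover
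\[
g_4(0.07)<0.43\ ,\qquad g_4(0.12)<1.25\ ,\qquad g_4(1/6)<2.06\ .
\]
On the intervals $[0.045,0.07]$, $[0.07,0.12]$ and $[0.12,1/6]$, the quantity
$g_4(a)+0.107/a$ is thus at most $2.81$, $2.78$ and $2.96$ respectively. All
three are below $3.04$, so $a\,g_K+u<0$.
\end{itemize}
Taking $\eta$ small completes the proof.

\end{document}
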